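# On the Statistical Price of the Horizon in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) explains an expert's action by a reward that may be collected much later. A longer horizon is thought to make such explanations easier to overfit. We determine by how much. To any dynamics and discount factor we attach a *steering capacity* $\mathcal H$, which counts the bits that a policy can write into its own discounted future. For reward classes of pseudo-dimension $d$, the minimax regret of learning from $N$ expert state-action pairs has order
$$\frac dN\Big(\mathcal H+\log\frac Nd\Big).$$
The upper bound holds in every environment. For every environment it is attained, up to universal constants, on tasks built from copies of it. The price of the horizon is therefore linear in $1/(1-\gamma)$ on trees and at most logarithmic on grids. We obtain the corresponding rate for kernel rewards. We also characterize the reward classes that pay for the horizon at all: an unknown goal does, while an unknown hazard does not.

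## 1 Introduction

Inverse reinforcement learning [21] models an expert through a reward function, in the hope that a simple reward accounts for complicated behavior. The reward reaches the observed actions only through planning. A simple reward class can therefore induce a rich class of policies.

Xu, Doshi-Velez and Hsu [24] observed that IRL often performs better with a horizon shorter than the expert's. They proposed that the horizon governs the complexity of the induced policy class, which they measured by counting the policies that are optimal for some reward. This count cannot settle the question. Every deterministic policy $\pi$ is optimal, at every discount factor, for the reward $\mathbf 1\{a=\pi(s)\}$, which their definition admits. How much data does the horizon actually cost?

We answer this question in their data model: known dynamics and independent expert state-action pairs. The relevant quantity is the number of distinguishable futures among which the agent can choose. If it can steer to any of $2^b$ places, a single hidden goal can encode $b$ independent decisions. If it can do so only with probability $\tau(b)$, each decision is worth about $\tau(b)$. Our main theorem shows that the sum of the $\tau(b)$ determines the minimax rate up to universal constants.

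We then ask the same question from the side of the reward. A one-sided packing number decides whether a reward class can be learned uniformly over all horizons. If it cannot, the sample complexity grows at least linearly in the horizon. Ordinary covering numbers do not detect this distinction.

Finally, we recover a trade-off between estimation error and horizon bias of the kind sought in [24], and show that the horizon can be learned jointly with the reward at a small additive cost.

## 2 Related works

**Horizon and policy complexity.** Jiang et al. [17] treat the planning horizon as a complexity parameter when the reward is fixed and the transitions are estimated. Xu et al. [24] bring this view to IRL. Our proofs use no result from either paper.

**Learning from demonstrations.** Apprenticeship learning [1] and the fast rates of Schlaginhaufen and Kamgarpour [22] use whole trajectories, which reveal where the expert goes. Foster et al. [10] bound the error of behavior cloning by the complexity of a given policy class. For single decisions, Joshi et al. [18] obtain regret $O(\log|\mathcal R|/N)$ for a finite reward class $\mathcal R$. Dewasurendra [7] extends their weighted vote to many scales, with a bound in terms of the metric entropy of the optimality gaps. Hanneke et al. [11] study PAC learning with multiple correct answers.

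These single-decision results take the complexity of the action values as given. We determine how that complexity arises from the rewards and the dynamics. Our voting rule is a softened form of the one in [7, 18], combined with a standard online-to-batch conversion [14]. The Gaussian perturbation in Appendix A follows PAC-Bayesian margin analysis [20].

**Measures of control.** Empowerment [19] is the Shannon capacity of the channel from an agent's choices to its future state. A discounted version appears in [8]. Our $\tau(b)$ is the one-shot success probability of this channel, and $2^b\tau(b)$ is a budgeted form of coverability [23]. Lemma 4.4 is the greedy argument of channel coding [4, 9]. Naming a goal by a whole string of labels recalls the Cantor classes of multiclass learning [6]. The goal number in Definition 3.3 is a relative of the star number [12] and of convexified packing [3]. To our knowledge, none of these quantities has been shown to govern the sample complexity of IRL.

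## 3 Problem formulation

An *environment* $M$ consists of finitely many states, at most $A$ actions per state, a transition kernel, a discount factor $\gamma\in[1/2,1)$, and a feature map $\phi(s,a)\in Z$. A reward is a function $r:Z\to[0,1]$. Taking $\phi(s,a)=(s,a)$ gives ordinary state-action rewards.

A policy $\pi$, possibly history-dependent, started at $s_0=s$ has occupancy measure
$$\mu_s^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Pr\nolimits^\pi\big(\phi(s_t,a_t)=z\big).$$
The normalized optimal action values and their gaps are
$$Q_r(s,a)=\max_{\pi\text{ starting with }a}\langle\mu_s^\pi,r\rangle,\qquad \Delta_r(s,a)=\max_{a'}Q_r(s,a')-Q_r(s,a).$$

The learner knows $M$ and a reward class $\mathcal R$. The expert is a deterministic policy that is optimal for an unknown $r\in\mathcal R$, with ties broken arbitrarily. The learner sees its actions at $N$ independent states drawn from an unknown distribution $\rho$, and returns a possibly randomized policy $\hat\pi$. The *regret* is $\mathbb E\,\Delta_r(s,\hat\pi(s))$ at a fresh state $s\sim\rho$. We write $\operatorname{Reg}_N(M,\mathcal R)$ for the infimum over learners of the worst regret over $\rho$, $r$ and the expert.

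Regret measures the value lost in one decision. It is at most the normalized value loss of running $\hat\pi$ throughout, so our lower bounds also apply to that loss, including the sup-norm version in [24]. Conversely, suppose that every policy started from $\rho$ has discounted state distribution at most $\kappa\rho$. The performance difference identity then bounds the average value loss by $\kappa/(1-\gamma)$ times the regret. Our tightness claims concern regret.

**Definition 3.1 (Steering capacity).** For an integer $b\ge0$, let
$$\tau(b)=\max_s\ \max_{\pi_1,\dots,\pi_{2^b}}\ 2^{-b}\sum_z\max_j\mu_s^{\pi_j}(z),\qquad \mathcal H(B)=\sum_{0\le b\le B}\tau(b).$$

Equivalently, $\tau(b)$ is the largest average of $\mu_s^{\pi_j}(G_j)$ over $2^b$ policies and disjoint sets $G_j\subseteq Z$. It is the best probability of recovering a $b$-bit message from one future feature. We have $\tau(0)=1$ and $\tau(b)\ge2^{-b}$. Keeping the better half of the messages shows that $\tau$ is nonincreasing.

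An environment may offer many futures but too few different decisions to be hard to learn. For lower bounds we therefore let the same dynamics occur in many tasks.

**Definition 3.2 (Replica).** A replica of $M$ is a finite disjoint union of copies of $M$, with the same discount factor and with each feature tagged by its copy. Each copy receives an entry state with two actions, which share a new entry feature. *Enter* moves to a designated state of the copy. *Quit* moves to an absorbing one-action state with a new quit feature.

Only two new features are reachable from an entry state. Passing to a replica thus raises $\tau(b)$ by at most $2^{1-b}$ and $\mathcal H$ by at most $4$.

**Definition 3.3 (Goal number).** The goal number $g_\alpha(\mathcal R)$ is the supremum of the sizes of families of pairs $(r_j,\nu_j)$, with $r_j\in\mathcal R$ and $\nu_j$ a finitely supported distribution on $Z$, such that
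$$\langle\nu_j,r_j\rangle\ge\langle\nu_j,r_i\rangle+\alpha\qquad\text{for all }i\ne j.$$

The pseudo-dimension of $\mathcal R$ is the VC dimension of the functions $(z,u)\mapsto\mathbf 1\{r(z)>u\}$. Throughout, $\log$ has base two, and $c,C$ are positive universal constants that may change between occurrences.

## 4 Analysis

### 4.1 Overview

Our main result identifies the price of the horizon for arbitrary dynamics.

**Theorem 4.1.** *Let $M$ be any environment, let $1\le d\le N$, and put*
$$\varepsilon=\frac dN\Big(\mathcal H(N/d)+\log\frac Nd\Big).$$

1. *Every class $\mathcal R$ of pseudo-dimension at most $d$ satisfies $\operatorname{Reg}_N(M,\mathcal R)\le C\varepsilon$. The same bound holds on every replica of $M$.*
2. *There are a replica $M'$ of $M$ and a class $\mathcal R$ of pseudo-dimension at most $d$ with $\operatorname{Reg}_N(M',\mathcal R)\ge c\varepsilon$.*

The states, actions, transitions and discount factor thus affect this minimax rate only through $\mathcal H$. The sum stops at $N/d$, the number of bits per reward dimension that the sample can resolve.

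The effect also occurs for norm-bounded rewards. A *kernel class* has the form $\{(1+\langle\theta,\psi(\cdot)\rangle)/2:\|\theta\|\le1\}$, where $\psi$ maps features into the unit ball of a Hilbert space.

**Theorem 4.2.** *For every environment $M$ and kernel class $\mathcal R$,*
$$\operatorname{Reg}_N(M,\mathcal R)\le\frac C{\sqrt N}\Big(\sum_{b=0}^N\frac{\tau(b)}{\sqrt{b+1}}+\sqrt{\log(N+1)}\Big).$$
*For every $M$, some kernel class on some replica has minimax regret at least*
$$\frac c{\sqrt N}\max_{0\le b\le N}\tau(b)\sqrt{b+1}.$$
*The two bounds differ by a factor of at most $C\log(N+1)$.*

For the third result we fix the reward class and vary the dynamics. We assume that $Z$ contains a feature on which all rewards are $0$ and one on which all are $1$. Lotteries over these provide any known payoff, and adding them changes no goal number. Put
$$\Gamma_N(h)=\sup_{0<\alpha\le1}\frac\alpha N\min\{N,\ h,\ \log g_\alpha(\mathcal R)\}.$$

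**Theorem 4.3.** *For every reward class $\mathcal R$, every $\gamma\in[1/2,1)$ and every $A\ge2$,*
$$c\,\Gamma_N\Big(\frac1{1-\gamma}\Big)\le\sup_M\operatorname{Reg}_N(M,\mathcal R)\le C\log^3(2NA)\Big(\Gamma_N(\infty)+\frac1N\Big),$$
*where $M$ ranges over environments with discount factor $\gamma$ and at most $A$ actions. For fixed $A$, this supremum tends to zero uniformly in $\gamma$ if and only if $g_\alpha(\mathcal R)<\infty$ for every $\alpha>0$.*

When $1/(1-\gamma)\ge N$, the bounds agree up to the logarithmic factor and the $1/N$ term. If some $g_\alpha$ is infinite, a small fixed regret requires $\Omega(1/(1-\gamma))$ samples.

We prove Theorem 4.1 in this section. Section 4.2 shows that one measure of mass at most $2^b$ nearly dominates every policy, so an approximation of the reward under that measure survives planning. Section 4.3 turns such approximations into a learner. Section 4.4 sums the errors over $b$, and Section 4.5 shows that the sum is necessary. Theorems 4.2 and 4.3 are proved in Appendices A and B.

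### 4.2 An Envelope for All Policies

**Lemma 4.4.** *For every state $s$ and integer $b\ge0$, there is a measure $q_{s,b}$ on $Z$ of mass at most $2^b$ such that*
$$\sum_z\big(\mu_s^\pi(z)-q_{s,b}(z)\big)_+\le\tau(b)\qquad\text{for every }\pi.$$
*Consequently, for all rewards $r,r'$,*
$$\max_a|Q_r(s,a)-Q_{r'}(s,a)|\le\tau(b)+\langle q_{s,b},|r-r'|\rangle.\tag{1}$$

*Proof.* Start with $f_0=0$. Choose an occupancy measure $\mu_j$ from $s$ that maximizes $\sum_z(\mu_j-f_{j-1})_+$. Call the maximum $\delta_j$, and set $f_j=\max(f_{j-1},\mu_j)$.

Since $f_j$ is nondecreasing in $j$, the $\delta_j$ are nonincreasing. For $K=2^b$,
$$\delta_1+\dots+\delta_K=\sum_zf_K(z)\le K\tau(b).$$
Hence $\delta_{K+1}\le\tau(b)$, and we take $q_{s,b}=f_K$. The right side of (1) then bounds $|\langle\mu_s^\pi,r-r'\rangle|$ for every $\pi$, so it also bounds the difference of the maxima. ∎

### 4.3 Regret from Approximate Rewards

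A reward that merely fits the data may be useless, since a constant reward fits every expert. Following [7, 18], we let approximate rewards vote.

Fix countably many tolerances $\epsilon_k$ and weights $\lambda_k>0$ with $\sum_k\lambda_k\le1$. Given states $s_1,\dots,s_{N+1}$, let $p_k$ be a distribution on rewards that depends only on the multiset of these states. Relative to the true reward $r$, define
$$F_k(r')=\#\big\{i:\max_a|Q_{r'}(s_i,a)-Q_r(s_i,a)|>\epsilon_k\big\}.$$

**Lemma 4.5.** *There is a learner such that, for every $k$ and every $r$ under which the expert is optimal,*
$$\Pr\big(\Delta_r(s,\hat\pi(s))>4\epsilon_k\big)\le\frac3{N+1}\,\mathbb E\Big[\ln\frac1{\lambda_k}-\ln\mathbb E_{r'\sim p_k}3^{-F_k(r')}\Big].$$
*The outer expectation is over $N+1$ independent states from $\rho$.*

*Proof.* First suppose that all $N+1$ states are known and that the expert's actions $a_i$ are revealed in order. A voter $(k,r')$ *accepts* action $a$ at $s$ if $\Delta_{r'}(s,a)\le2\epsilon_k$. The initial weights are $\lambda_kp_k$.

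In round $i$, choose the action $\hat a_i$ accepted by the largest total weight. After seeing $a_i$, multiply each voter's weight by
$$1+\tfrac12\big(\mathbf 1\{a_i\text{ accepted}\}-\mathbf 1\{\hat a_i\text{ accepted}\}\big).$$
By the choice of $\hat a_i$, the total weight never increases.

Let $E_k$ count the rounds with $\Delta_r(s_i,\hat a_i)>4\epsilon_k$. In a round not counted by $F_k(r')$, the gaps of $r$ and $r'$ differ by at most $2\epsilon_k$. The voter then accepts $a_i$, and it rejects $\hat a_i$ if the round is counted by $E_k$. Its multiplier is at least $1$, and equals $3/2$ in the latter case. In the remaining rounds the multiplier is at least $1/2$.

The voter's total multiplier is therefore at least $(3/2)^{E_k}3^{-F_k(r')}$. It follows that
$$\lambda_k(3/2)^{E_k}\,\mathbb E_{r'\sim p_k}3^{-F_k(r')}\le1.\tag{2}$$

Given the data and a fresh state $s$, the learner forms the $p_k$ from all $N+1$ states. It draws $I$ uniformly from $\{1,\dots,N+1\}$, processes the first $I-1$ pairs, and predicts at $s$. Inserting $s$ at position $I$ gives an i.i.d. sequence with the same multiset. The probability in the lemma thus equals $\mathbb E E_k/(N+1)$. Apply (2) and $1/\ln(3/2)<3$. ∎

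### 4.4 Deriving the Upper Bound

We use Haussler's packing theorem [13]. For any probability measure and $0<\eta\le1$, a $[0,1]$-valued class of pseudo-dimension at most $d$ contains an $L_1$ cover of radius $\eta$ with at most $e(d+1)(2e/\eta)^d$ elements.

*Proof of Theorem 4.1(1).* Put $\ell=1+\log(N/d)$. For $b\ge0$, take $\epsilon_b=2\tau(b)$ and $\lambda_b=2^{-b-1}$.

The measure $\bar q_b=\sum_{i=1}^{N+1}q_{s_i,b}$ has mass at most $(N+1)2^b$. Apply Haussler's theorem to its normalization with $\eta=d4^{-b}/(N+1)$. This gives a cover of $\mathcal R$ in $L_1(\bar q_b)$ with radius $d2^{-b}$ and log-cardinality at most $Cd(b+\ell)$. Let $p_b$ be uniform on this cover.

For the member $r'$ nearest to $r$, at most $d$ indices satisfy $\langle q_{s_i,b},|r-r'|\rangle>2^{-b}$. Since $2^{-b}\le\tau(b)$, inequality (1) gives $F_b(r')\le d$. Lemma 4.5 now yields
$$\Pr\big(\Delta>8\tau(b)\big)\le C\frac dN(b+\ell),\qquad \Delta:=\Delta_r(s,\hat\pi(s)).\tag{3}$$

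Let $B=\lfloor N/d\rfloor$. Since $\tau$ is nonincreasing and $\tau(0)=1$,
$$\Delta\le8\tau(B)+8\sum_{b=1}^B\big(\tau(b-1)-\tau(b)\big)\mathbf 1\{\Delta>8\tau(b)\}.$$
Here $\tau(B)\le\mathcal H(B)/(B+1)\le(d/N)\mathcal H(B)$. Summation by parts gives
$$\sum_{b=1}^B\big(\tau(b-1)-\tau(b)\big)(b+\ell)\le\mathcal H(B)+\ell.$$
Taking expectations and using (3) and $\mathcal H\ge1$, we obtain $\mathbb E\Delta\le C\varepsilon$. Passing to a replica adds at most $4$ to $\mathcal H$, which changes only the constant. ∎

### 4.5 Deriving the Lower Bound

All our lower bounds use the usual argument about unobserved states.

**Lemma 4.6.** *Let $X$ be a set of at most $N$ states with actions $\{0,1\}$, in an environment that also has a one-action state. Suppose that for each $y\in\{0,1\}^X$ there is $r_y\in\mathcal R$ under which, at every $x\in X$, action $y_x$ is optimal and the other action has gap at least $c_x(y)$. If $c_x(y)$ does not depend on $y_x$, then for uniformly random $y$,*
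$$\operatorname{Reg}_N\ge\frac1{8N}\sum_{x\in X}\mathbb E\,c_x(y).$$

*Proof.* Let $\rho$ give mass $1/(2N)$ to each $x\in X$ and the rest to the one-action state. Let the expert play $y_x$ at $x$. State $x$ is absent from the data with probability $(1-1/(2N))^N\ge1/2$. Given its absence and the other bits of $y$, the learner's action is independent of $y_x$, and so differs from it with probability $1/2$. Sum over $x$. ∎

*Proof of Theorem 4.1(2).* We give one construction for each term of $\varepsilon$. In both, $X$ is the set of entry states, action $1$ is *enter*, and entry features have reward zero. A *prefix event* asserts that a binary string begins with a specified word. Two prefix events of the same string are nested or disjoint, so they cannot realize all four truth patterns.

**The steering term.** Let $J=\lfloor\log(N/d)\rfloor$. For $0\le j\le J$, put $m_j=2^j$ and $t_j=\tau(2m_j)$. Call $j$ *active* if $t_j\ge2^{1-m_j}$.

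By definition of $t_j$, some state $s_j$ admits $4^{m_j}$ policies and disjoint feature sets with average occupancy $t_j$. At least a fraction $t_j/2$ of these occupancies are $t_j/2$ or more. For active $j$ we can therefore select disjoint sets
$$G_{j,v},\qquad v\in\{0,1\}^{m_j},$$
each of which has occupancy at least $t_j/2$ under some policy from $s_j$.

Let $I_j$ be the set of integers in $(2^{j-1},2^j]$. For each $g\in\{1,\dots,d\}$, active $j$ and $i\in I_j$, create a copy $(g,i)$ entered at $s_j$. There are at most $d2^J\le N$ copies.

The rewards are indexed by strings $y^1,\dots,y^d\in\{0,1\}^{2^J}$, with the bits in inactive blocks fixed to zero. In copy $(g,i)$ with $i\in I_j$, the reward is

- $t_j/4$ on the quit feature;
- $y_i^g$ on $G_{j,v}$, where $v$ is the length-$m_j$ prefix of $y^g$;
- zero elsewhere.

At any feature of group $g$, the reward is either constant over the class or the indicator of a prefix event of $y^g$. A shattered set thus has at most one point per group, and the pseudo-dimension is at most $d$.

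Quitting is worth $\gamma t_j/4$. Entering is worth at least $\gamma t_j/2$ if $y_i^g=1$, and zero otherwise. The wrong action therefore has gap at least $t_j/8$, and Lemma 4.6 gives
$$\operatorname{Reg}_N\ge\frac d{128N}\sum_{j\text{ active}}2^jt_j.$$

Grouping the values of $b$ into the intervals $[2^{j+1},2^{j+2})$ shows that $\mathcal H(N/d)\le2+2\sum_{j\le J}2^jt_j$. The inactive terms $2^jt_j$ sum to less than $\sum_{j\ge0}2^{j+1-2^j}<3$. Hence
$$\operatorname{Reg}_N\ge\frac d{256N}\big(\mathcal H(N/d)-8\big).\tag{4}$$

**The logarithmic term.** Let $k=\lfloor\log(N/d+1)\rfloor$, so that $k\ge\ell/3$. Take $d$ complete binary trees with $2^k-1$ nodes each, and create one copy for every node. The labels $y$ determine a path of $k$ nodes in each tree: start at the root, and move from node $x$ to its child numbered $y_x$.

Give every quit feature reward $1/2$. On the original features of copy $x$, let the reward be $y_x$ if $x$ is on the path, and $1/2$ otherwise. Each nontrivial threshold event of this class is a prefix event of the labels along one path, or the complement of such an event. The pseudo-dimension is again at most $d$.

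Off the paths the two actions tie. On a path, action $y_x$ is optimal and the other has gap $\gamma/2\ge1/4$. Whether $x$ is on a path depends only on the labels of its strict ancestors. Lemma 4.6 gives
$$\operatorname{Reg}_N\ge\frac{dk}{32N}\ge\frac{d\ell}{96N}.\tag{5}$$

Since $\ell\ge1$, the larger of (4) and (5) is at least $c\varepsilon$. ∎

Ties at the sampled states are needed only for (5).

## 5 Consequences for the Choice of Horizon

The following estimates are proved in Appendix C.

**Proposition 5.1.**

1. *Always $\mathcal H(\infty)\le3+\log A/(1-\gamma)$. On a suitable deterministic $A$-ary tree, $\mathcal H(B)\ge\frac18\min\{B,\log A/(1-\gamma)\}$.*
2. *If the states lie in $\mathbb Z^k$ and each step changes each coordinate by at most one, then $\mathcal H(\infty)\le3+\log A+k\log\frac2{1-\gamma}$.*
3. *Let $\mathcal C$ be the largest Shannon capacity, in bits, of the channels $\pi\mapsto\mu_s^\pi$. Then $\mathcal C\le4\mathcal H(\infty)$, and $\mathcal H(B)\le1+(1+\mathcal C)(1+\ln B)$ for $B\ge1$.*

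**Q.1 How fast does the price grow with the horizon?** By Theorem 4.1 and part 1, the worst-case rate over all dynamics and all classes of pseudo-dimension $d$ is
$$\Theta\Big(\min\Big\{1,\ \frac dN\Big(\frac{\log A}{1-\gamma}+\log\frac Nd\Big)\Big\}\Big).$$
This confirms the intuition of [24] in the worst case. On grids with local moves, part 2 shows that the price is at most logarithmic in the horizon. Part 3 relates it to empowerment in general.

**Q.2 Which rewards pay it?** Let $Z$ be infinite. The class of single goals $\mathbf 1_{\{z\}}$ has $g_1=\infty$, as witnessed by $\nu_z=\delta_z$. For fixed $A$ and small fixed regret, its worst-case sample complexity is therefore $\Theta(1/(1-\gamma))$.

For the class of single hazards $1-\mathbf 1_{\{z\}}$, each $\nu_j$ must give mass at least $\alpha$ to every other hazard in the family. Thus $g_\alpha\le1+1/\alpha$, and the sample complexity is bounded in $\gamma$. The two classes have identical covering numbers.

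Rewards in a $d$-dimensional linear space also escape the price. The rewards in a goal family are $\alpha$-separated in sup norm, so $g_\alpha\le(3/\alpha)^d$.

**Q.3 Should the horizon be shortened, or learned?** For $0\le\hat\gamma\le\gamma$, put $\beta=(\gamma-\hat\gamma)/(1-\hat\gamma)$. Since $(1-\gamma)\gamma^t\ge(1-\beta)(1-\hat\gamma)\hat\gamma^t$, each occupancy measure at $\gamma$ is $1-\beta$ times its counterpart at $\hat\gamma$, plus a measure of mass $\beta$. Hence $\tau_\gamma(b)\le\tau_{\hat\gamma}(b)+\beta$, and Theorem 4.1 gives
$$\operatorname{Reg}_N(M,\mathcal R)\le C\inf_{\hat\gamma\le\gamma}\Big[\frac dN\Big(\mathcal H_{\hat\gamma}(N/d)+\log\frac Nd\Big)+\frac{\gamma-\hat\gamma}{1-\hat\gamma}\Big].$$
The last term is the horizon bias of [24] in normalized units. A single learner at the true discount factor attains the best of these trade-offs without tuning.

If the discount factor is unknown, give a countable set of candidates weights $w(\gamma')$ summing to one. Put the voters of all candidates into one vote, with initial weights multiplied by $w(\gamma')$ and each voter using its own discount factor. The proofs of Lemma 4.5 and Theorem 4.1(1) are unchanged. For *every* candidate $\gamma'$ and $r\in\mathcal R$ under which the expert is optimal, the regret measured under $(r,\gamma')$ is at most
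$$C\Big(\varepsilon_{\gamma'}+\frac{\ln(1/w(\gamma'))}N\Big).$$
In particular, suppose that a short horizon explains the expert with all other actions having gap at least $\delta$. Dividing this bound by $\delta$ then bounds the probability of predicting a wrong action, whatever the expert's true horizon.

## 6 Conclusion

When IRL learns from state-action pairs, the horizon costs data to the extent that it lets a policy choose among distinguishable futures. The steering capacity measures this cost for arbitrary dynamics, and the goal number identifies the reward classes that incur it.

The results are statistical, and we make no claim that the vote can be computed efficiently. Theorem 4.1 is tight over replicas and reward classes, so a particular environment and class may be easier. The exact rate for an arbitrary fixed class at intermediate horizons remains open.

## Appendix A. Proof of Theorem 4.2

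**Upper bound.** Only finitely many features occur, so we may work in a finite-dimensional space. Let $\xi$ be a standard Gaussian vector, and put
$$f(z)=|\langle\xi,\psi(z)\rangle|,\qquad W_s(\xi)=\max_\pi\big\langle\mu_s^\pi,\min(f,\sqrt N)\big\rangle.$$
With $b_u=\lfloor u^2/2\rfloor$, Lemma 4.4 gives
$$W_s\le\int_0^{\sqrt N}\big[\tau(b_u)+q_{s,b_u}(f>u)\big]\,du.$$
The second term has expectation at most $2\cdot2^{u^2/2}e^{-u^2/2}$, which is integrable on $(0,\infty)$. Since $\tau(0)=1$,
$$\mathbb EW_s\le\omega:=C\sum_{b=0}^N\frac{\tau(b)}{\sqrt{b+1}}.$$
The function $W_s$ is $1$-Lipschitz in $\xi$. Gaussian concentration [5] gives $\Pr(W_s>\mathbb EW_s+u)\le e^{-u^2/2}$. Thus $W_s$ exceeds $L:=\omega+\sqrt{2\ln(N+1)}$ with probability at most $1/(N+1)$.

For $0\le k\le K:=\lfloor\frac12\log N\rfloor$, put $\sigma_k=2^{-k}$, $\epsilon_k=\sigma_kL$ and $\lambda_k=2^{-k-1}$. Let $p_k$ be the law of the reward with parameter $\theta'\sim\mathcal N(0,\sigma_k^2I)$, clipped to $[0,1]$.

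Let $\theta$ be the true parameter, and consider instead $\theta'=\theta+\sigma_k\xi$. Its law has relative entropy at most $1/(2\sigma_k^2)$ with respect to $\mathcal N(0,\sigma_k^2I)$. Its clipped reward satisfies
$$|r'-r|\le\min(1,\sigma_kf)\le\sigma_k\min(f,\sqrt N).$$
The action values at $s$ therefore differ by at most $\sigma_kW_s$, so $\mathbb E_\xi F_k(r')\le1$. A change of measure and Jensen's inequality give
$$-\ln\mathbb E_{p_k}3^{-F_k}\le\frac1{2\sigma_k^2}+\ln3.$$
By Lemma 4.5, $\Pr(\Delta>4\sigma_kL)\le C/(\sigma_k^2N)$. Since $\Delta\le1\le4\sigma_0L$,
$$\mathbb E\Delta\le4\sigma_KL+\sum_{k=1}^K\frac{CL}{\sigma_kN}\le\frac{CL}{\sqrt N}.$$

**Lower bound.** Suppose that $1\le m\le N$ and $t:=\tau(2m)\ge2^{1-m}$. As in Section 4.5, choose disjoint sets $G_v$, $v\in\{0,1\}^m$, each of occupancy at least $t/2$ under some policy from a common state.

Let $d=\lfloor N/m\rfloor$, and create copies $(g,i)$, $g\le d$, $i\le m$, entered at that state. Take orthonormal vectors $e_0$ and $e_{g,v}$. In copy $(g,i)$, let $\psi=v_ie_{g,v}$ on $G_v$, let $\psi=te_0/(4\sqrt d)$ on the quit feature, and let $\psi=0$ elsewhere. For strings $y^g\in\{0,1\}^m$, use the unit vector
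$$\theta=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt d}\sum_ge_{g,y^g}\Big).$$
Up to an additive constant and the factor $1/(2\sqrt{2d})$, the reward in copy $(g,i)$ is $y_i^g$ on $G_{y^g}$, $t/4$ on quitting, and zero elsewhere. The wrong action has gap at least $t/(16\sqrt{2d})$. Since $dm\ge N/2$, Lemma 4.6 gives regret at least $ct\sqrt{m/N}$.

The same construction with $m=t=1$, $G_1=Z$ and $G_0=\emptyset$ always gives $c/\sqrt N$. This covers $b\le1$. For $2\le b\le N$, take $m=\lfloor b/2\rfloor$, so that $\tau(2m)\ge\tau(b)$. If $\tau(2m)\ge2^{1-m}$, the first construction applies. Otherwise $\tau(b)\sqrt{b+1}\le C$, and the second suffices.

Finally, $\sum_{b\le N}1/(b+1)\le C\log(N+1)$ gives the comparison of the two bounds. ∎

## Appendix B. Proof of Theorem 4.3

State-action pairs $x_1,\dots,x_k$ are *$\alpha$-shattered* if there are levels $u_i$ with the following property. For each $S\subseteq\{1,\dots,k\}$, some $r_S\in\mathcal R$ has $Q_{r_S}(x_i)\ge u_i+\alpha$ for $i\in S$ and $Q_{r_S}(x_i)\le u_i-\alpha$ for $i\notin S$.

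**Lemma B.1.** *In any environment, an $\alpha$-shattered set has size $k\le8\ln(9g_{\alpha/8}/\alpha)$.*

*Proof.* Let $\mu_{i,S}$ be an occupancy measure attaining $Q_{r_S}(x_i)$. Put
$$\nu_S=\frac1k\sum_{i\in S}\mu_{i,S},\qquad h(S)=\frac1k\sum_{i\in S}\big(Q_{r_S}(x_i)-u_i\big)\in[0,1].$$
Since $\langle\mu_{i,S},r_T\rangle\le Q_{r_T}(x_i)$,
$$\langle\nu_S,r_S-r_T\rangle\ge h(S)-\frac1k\sum_{i\in S}\big(Q_{r_T}(x_i)-u_i\big)\ge h(S)-h(T)+\frac\alpha k|S\triangle T|.$$
The last step holds because the summands for $i\in T\setminus S$ are at least $\alpha$, while those for $i\in S\setminus T$ are at most $-\alpha$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all subsets. Greedy selection gives at least $e^{k/8}$ subsets at pairwise distance greater than $k/4$. At least a fraction $\alpha/9$ of them have $h$ in one interval of length $\alpha/8$.

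Distinct members of this subfamily satisfy $\langle\nu_S,r_S-r_T\rangle\ge\alpha/8$. Normalizing $\nu_S$ to a distribution only increases this margin. Hence $g_{\alpha/8}\ge(\alpha/9)e^{k/8}$. ∎

**Upper bound.** We use the following covering theorem ([2]; [15, Theorem 12.8]). A $[0,1]$-valued class on $n$ points that $(\alpha/8)$-shatters at most $k$ points contains a sup-norm $\alpha$-cover of log-cardinality at most $C(k+1)\log^2(2n/\alpha)$.

Let $\alpha_j=2^{-j}$ for $1\le j\le K:=1+\lceil\log N\rceil$. Apply the covering theorem to the functions $Q_r$ on the at most $(N+1)A$ pairs at the sampled states. Use Lemma 4.5 with $\epsilon_j=\lambda_j=\alpha_j$ and $p_j$ uniform on the cover. Some member has $F_j=0$, so Lemma B.1 gives
$$\Pr(\Delta>4\alpha_j)\le\min\Big\{1,\ C\log^2(2NA)\,\frac{j+\log g_{\alpha_j/64}}N\Big\}.\tag{6}$$
Now
$$\mathbb E\Delta\le4\alpha_K+\sum_{j=1}^K8\alpha_j\Pr(\Delta>4\alpha_j).$$
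The upper bound follows from $\sum_jj\alpha_j\le2$ and $\alpha_j\min\{1,(\log g_{\alpha_j/64})/N\}\le64\Gamma_N(\infty)$.

If all goal numbers are finite, the right side of (6) tends to zero for each fixed $j$, uniformly in $M$ and $\gamma$. Hence so does the regret.

**Lower bound.** Fix $\alpha$ with $g_\alpha\ge2$, and let $k=\lfloor\min\{N,1/(1-\gamma),\log g_\alpha\}\rfloor\ge1$. Choose a goal family $(r_v,\nu_v)$ indexed by $v\in\{0,1\}^k$. Let $\nu_v'$ be the equal mixture of $\nu_v$ and the known payoff $1-\langle\nu_v,r_v\rangle$. It is worth $1/2$ under $r_v$, and at most $(1-\alpha)/2$ under the other rewards of the family.

Create $k$ start states. From start $i$, action $1$ leads to a binary tree in which the agent spells a string $v$ in $k$ steps. If $v_i=1$, it then reaches an absorbing state with feature drawn from $\nu_v'$. Otherwise it reaches an absorbing state with payoff zero. Action $0$ leads, after the same delay, to the known payoff $1/2-\alpha/4$ forever. All earlier rewards are zero.

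Under $r_y$, the optimal action at start $i$ is $y_i$. The other action has gap at least $\gamma^{k+1}\alpha/4\ge\alpha/32$, because $\gamma^{1/(1-\gamma)}\ge1/4$ for $\gamma\ge1/2$. Lemma 4.6 gives regret at least $k\alpha/(256N)$, which proves the lower bound.

If $g_\alpha=\infty$, taking $1/(1-\gamma)\ge N$ gives regret at least $\alpha/256$ for every $N$. Uniform convergence therefore fails. ∎

## Appendix C. Proof of Proposition 5.1

Suppose that, from each start state, the time-$t$ feature distributions of all policies are dominated by one measure of mass at most $m_t$. Then
$$\tau(b)\le(1-\gamma)\sum_t\gamma^t\min\{1,m_t2^{-b}\},\qquad\text{so}\qquad\mathcal H(\infty)\le3+(1-\gamma)\sum_t\gamma^t\log m_t.$$

*Part 1.* Comparison with the uniformly random policy permits $m_t=A^{t+1}$, which gives the upper bound. For the lower bound, take a tree of depth $D=\lceil1/(1-\gamma)\rceil$ whose leaves are absorbing and have distinct features. Then $\tau(b)\ge\gamma^D\ge1/8$ whenever $b\le D\log A$.

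*Part 2.* Counting reachable state-action pairs permits $m_t=A(2t+1)^k$. Apply Jensen's inequality and $(1-\gamma)\sum_t\gamma^t(2t+1)\le2/(1-\gamma)$.

*Part 3.* Fano's inequality [16] gives $\tau(b)\le(1+\mathcal C)/b$ for $b\ge1$. Summing proves the second claim.

For the first claim, fix $s$ and let $\bar q=\sum_{b\ge1}4^{-b}q_{s,b}$, which has mass at most one. For any occupancy measure $\mu$ from $s$ and any $b\ge1$, Lemma 4.4 gives
$$\mu\big\{\log(\mu/\bar q)>2b+1\big\}\le\mu\{\mu>2q_{s,b}\}\le2\tau(b).$$
Integrating this tail,
$$\sum_z\mu(z)\log\frac{\mu(z)}{\bar q(z)}\le3+4\sum_{b\ge1}\tau(b)\le4\mathcal H(\infty).$$
Under any distribution on policies, the mutual information between policy and feature is at most the largest value of the left side. ∎
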